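\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RBV}{\mathcal{R}\mathrm{BV}^2}
\newcommand{\RTV}{\mathcal{R}\mathrm{TV}^2}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Minimax Estimation With Shallow ReLU Neural Networks and the Inefficiency of Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regression over a ball in the second-order Radon-domain bounded variation space. Parhi and Nowak showed that shallow ReLU networks trained with weight decay are minimax for this problem up to logarithmic factors. We determine the minimax risk up to a factor $1+o(1)$, in every fixed dimension and for every bounded design density. The leading constant is an integral over hyperplanes of a functional of the slices of the density. A shallow ReLU network with fewer than $\sqrt N$ neurons attains this risk from $N$ samples. Weight decay does not. For every design density bounded above and below, its worst-case risk exceeds the minimax risk by a fixed factor larger than one, even when an oracle who knows both the true function and the noise chooses the regularization parameter.
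\end{abstract}

\section{Introduction}
A ReLU neuron is a function $x\mapsto\rho(w^\T x-b)$ on $\R^d$, where $\rho(a)=\max\{0,a\}$. It is affine on either side of a hyperplane. A shallow ReLU network of width $K$ with a skip connection is a sum
\begin{equation}\label{eq:net}
f(x)=\sum_{k=1}^K a_k\,\rho(w_k^\T x-b_k)+c^\T x+c_0 .
\end{equation}
This paper asks exactly how well such networks can recover a function $f$ on the unit ball $\B\subset\R^d$ from observations
\begin{equation}\label{eq:data}
y_n=f(x_n)+\varepsilon_n,\qquad n=1,\dots,N,
\end{equation}
where the $\varepsilon_n$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design.

The model class is $\F_C=\{f:\RTV(f)\le C\}$, where $\RTV$ is the second-order total variation in the Radon domain \cite{ongie,PN21}. This seminorm is the function-space form of the weight decay penalty. The main theorem of Parhi and Nowak \cite{PN} says that least squares over $\F_C$ has mean-squared error
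\[
\tilde O\Big(C^{\frac{2d}{2d+3}}(\sigma^2/N)^{\frac{d+3}{2d+3}}\Big),
\]
where $\tilde O$ hides constants and logarithms. They also show that the exponent of $N$ is optimal. This leaves open what the minimax risk is, how it depends on the design, and whether weight decay attains it.

Our contributions are the following.
\begin{enumerate}
\item For every bounded design density $p$, we show that the minimax risk over $\F_C$ is
\[
(1+o(1))\,\Lambda(p)^{\frac3{2d+3}}\,C^{\frac{2d}{2d+3}}\,(\sigma^2/N)^{\frac{d+3}{2d+3}},\qquad 0<\Lambda(p)<\infty .
\]
\item We show that $\Lambda(p)$ is local in the Radon domain. It is the integral, over all hyperplanes, of a functional $\kappa$ of the restriction of $p$ to the hyperplane. The functional is defined by a limit, and we have no closed form for it. Its transformation law nevertheless reduces several families of designs to one number per dimension.
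\item We show that a network \eqref{eq:net} attains the exact risk whenever $K/N^{d/(2d+3)}\to\infty$.
\item When $p$ is also bounded below, we show that no tuning of weight decay attains the exact risk. The estimator of item 3 thus has strictly smaller worst-case risk than that of \cite{PN}, however sharply the latter is analyzed.
\end{enumerate}

\subsection{Related Work}
For the uniform design, the order of the minimax risk over the variation ball follows from the entropy bounds of Siegel and Xu \cite{SX} and the theorem of Yang and Barron \cite{YB}; see \cite{PN}. Yang and Zhou \cite{YZ} proved that constrained and penalized networks attain this order up to a factor $\log N$. Li, Liu and Shi \cite{LLS} extended this to powers of the ReLU. None of these results identifies a leading constant.

Exact constants go back to Pinsker's theorem on ellipsoids \cite{pinsker}. See \cite{nussbaum} for regression and \cite{AB} for a recent extension through Weyl's law. Donoho and Johnstone \cite{DJ} found exact asymptotics for Besov bodies, and showed that thresholding comes within a constant factor of them. These results use a basis in which the constraint and the loss decouple. No such basis is known for $\F_C$. Moreover, for $d\ge2$ the map from measures on neurons to functions on $\B$ has an infinite-dimensional null space.

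Our proofs borrow several ideas. Cutting into cells, freezing coefficients and discarding small perturbations is the approach of Birman and Solomyak \cite{BS} to eigenvalue asymptotics. We adapt it to minimax risks through the I-MMSE formula \cite{GSV} and the monotonicity of information under contractions, due to Aishwarya and Li \cite{AL}. The entropy bound combines the multiscale argument of \cite{SX} with the nets of Matou\v{s}ek \cite{matousek} and Siegel \cite{siegel}. The analysis of weight decay uses the degrees of freedom of a projection \cite{MW} and test functions modeled on ridgelets \cite{candes}.

\subsection{Roadmap}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:const} constructs $\Lambda(p)$. Section~\ref{sec:est} gives the minimax risk, and Section~\ref{sec:wd} compares it with the risk of weight decay. The proofs are in the appendices.

\section{Preliminaries \& Notation}\label{sec:prelim}
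Throughout, $d\ge1$ is fixed and
\[
\beta=\frac d{2d+3},\qquad \theta=1-2\beta=\frac3{2d+3},\qquad m=N^\beta .
\]
We write $\lesssim,\gtrsim,\asymp$ for relations up to constants, $\|\mu\|$ for the total variation of a measure, and $|A|$ for volume. The norm of $L^2(P)$ is $\|\cdot\|_P$, and $\|f\|_N^2=N^{-1}\sum_nf(x_n)^2$.

Since $\rho(a)-\rho(-a)=a$, we may index neurons by
\[
Z=\{z=(w,b)\in\mathbb S^{d-1}\times[-1,1]:w_d\ge0\},\qquad \ell_z(x)=w^\T x-b .
\]
We give $Z$ the product $dz$ of surface and Lebesgue measure. We also use \emph{flat parameters} $z=(u,b)\in\R^{d-1}\times\R$. For these, $x=(v,s)\in\R^{d-1}\times\R$ and $\ell_z(x)=s-u^\T v-b$. In both cases put $f_\mu=\int\rho(\ell_z)\,d\mu(z)$. By \cite[Section IV]{PN}, $\RTV(f)$ is the least $\|\mu\|$ among measures on $Z$ for which $f-f_\mu$ is affine on $\B$. The reader may take this as the definition. The space $\RBV(\B)$ consists of the $f$ with $\RTV(f)<\infty$.

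Let $A$ be a subset of $Z$ or a bounded set of flat parameters. Let $U=U(A)$ be the set of finitely supported signed measures on $A$ with $\|\mu\|\le1$. A \emph{form} is a positive semidefinite quadratic form on finitely supported measures that is bounded on $U$. The main example is $q_Q(\mu)=\int f_\mu^2\,dQ$, for a finite measure $Q$ of bounded support. For $E\subset A$ put $q|_E(\mu)=q(\mu|_E)$.

A \emph{prior} is a random element $\mu$ of $U$ with finitely many values. Choose a linear map $T$ from the span of these values to a Euclidean space with $|T\mu|^2=q(\mu)$, and let $Y$ be $T\mu$ plus standard Gaussian noise. Let $I(\mu;q)$ be the mutual information between $\mu$ and $Y$, and put
\[
e(\mu;q)=\E\big|T\mu-\E[T\mu\mid Y]\big|^2,\qquad R(q)=\sup_\mu e(\mu;q),\qquad \Gamma(q)=\sup_\mu I(\mu;q).
\]
Thus $R(q)$ is the largest Bayes risk, in units of the noise variance.

\section{A Constant in the Radon Domain}\label{sec:const}
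Near a hyperplane, the design looks like a density that is constant in the normal direction. This suggests a model problem. Let $\nu\ge0$ be a bounded measurable function of bounded support on $\R^{d-1}$; when $d=1$ it is a number. On the cube $[0,1]^d$ of flat parameters define
\[
q_\nu(\mu)=\int_{\R^{d-1}}\int_{|s|\le1+\|v\|_1}f_\mu(v,s)^2\,ds\,\nu(v)\,dv .
\]

\begin{theorem}\label{thm:kappa}
The limit $\kappa(\nu)=\lim_{t\to\infty}\big(t^{-\beta}R(tq_\nu)\big)^{1/\theta}$ exists and is finite. It has the following properties.
\begin{enumerate}
\item[(a)] For $a>0$ and invertible $M$, $\kappa\big(a\,\nu(M\cdot+v_0)\big)=a^{d/3}|\det M|^{-(d+3)/3}\kappa(\nu)$.
\item[(b)] For supports in a fixed ball, $|\kappa(\nu)^{\theta/2}-\kappa(\nu')^{\theta/2}|\lesssim\|\nu-\nu'\|_{L^1}^{\beta/2}$.
\item[(c)] With $W=\frac2d(2\pi)^{-\frac{4d}{d+3}}\int\nu^{\frac d{d+3}}$, we have
$\kappa(\nu)\ge\big(\frac{2d+3}d\big)^{d/3}\big(\frac{d+3}{3d+3}W\big)^{(d+3)/3}$.
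\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:kappa}. For a bounded density $p$ on $\B$, let $p_z$ be its restriction to the hyperplane $\{\ell_z=0\}$, written in orthonormal coordinates. By (a), the choice of coordinates does not affect $\kappa(p_z)$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(p)=\int_Z\kappa(p_z)\,dz .
\end{equation}
This is finite by (b) and positive by (c).

\begin{remark}
Let $\kappa_d$ be the value of $\kappa$ at the indicator of a ball of unit volume in $\R^{d-1}$, with $\kappa_1=\kappa(1)$. Property (a) gives $\Lambda(p)=\kappa_1\int p^{1/3}$ when $d=1$. For the uniform design on $\B$ it gives
\[
\Lambda=\tfrac d2\,\kappa_d\,\omega_d^{1-d/3}\,\omega_{d-1}^{(d+3)/3}\int_{-1}^1(1-b^2)^{(d-1)(d+3)/6}\,db,
\]
where $\omega_d$ is the volume of the unit ball of $\R^d$. For the uniform design on a planar convex body $\Omega\subset\B$, the slices are chords. The Blaschke--Petkantschin formula then gives
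\[
\Lambda=\tfrac59\,\kappa_2\,|\Omega|^{-2/3}\iint_{\Omega\times\Omega}|x-x'|^{-4/3}\,dx\,dx' .
\]
By the Riesz rearrangement inequality, the disc is the hardest convex domain of a given area.
\end{remark}

\section{Function Estimation in $\RBV(\B)$}\label{sec:est}
Let $P$ be a probability measure on $\B$ with a bounded density $p$, and fix $C,\sigma>0$. We first single out a set of typical designs.

\begin{lemma}\label{lem:design}
There are numbers $\zeta_N\to0$ and sets $\mathcal E_N\subset\B^N$ with $P^N(\mathcal E_N)\ge1-e^{-\sqrt m}$ such that, for all large $N$, all designs in $\mathcal E_N$ and all $f\in\RBV(\B)$,
\begin{equation}\label{eq:norms}
\big|\|f\|_N^2-\|f\|_P^2\big|\le\zeta_N\Big(\|f\|_P^2+\frac mN\,\RTV(f)^2\Big).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:design}. We can now state the exact risk.

\begin{theorem}\label{thm:main}
Consider estimating $f\in\F_C$ from \eqref{eq:data}, and put
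\[
\mathfrak R_N=\Lambda(p)^{\frac3{2d+3}}\,C^{\frac{2d}{2d+3}}\Big(\frac{\sigma^2}N\Big)^{\frac{d+3}{2d+3}} .
\]
Uniformly over fixed designs in $\mathcal E_N$,
\[
\inf_{\hat f}\sup_{f\in\F_C}\E\|\hat f-f\|_N^2=(1+o(1))\,\mathfrak R_N .
\]
If the design points are i.i.d. with law $P$, then
\[
\inf_{\hat f}\sup_{f\in\F_C}\E\|\hat f-f\|_P^2=(1+o(1))\,\mathfrak R_N .
\]
The infima are over all estimators. Whenever $K_N/m\to\infty$, both asymptotic risks are attained by a network \eqref{eq:net} of width $K_N$ with $\sum_k|a_k|\|w_k\|_2\le C$, constructed without knowledge of $p$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
The network is a compressed posterior mean under a least favorable prior for the observed design, with the skip connection fitted by least squares. It uses $C$ and $\sigma$. We make no claim that it can be computed efficiently.
\end{remark}

\section{Minimax Networks vs.\ Weight Decay}\label{sec:wd}
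For $C'\ge0$, let $\hat f_{C'}$ minimize $\sum_n(y_n-f(x_n))^2$ over $\F_{C'}$. Its values at the design points are unique. The estimator of \cite{PN} is $\hat f_C$. By \cite{PN21,PN}, for $K\ge N$ and any $\lambda>0$, every global minimizer of
\[
\sum_{n=1}^N(y_n-f(x_n))^2+\frac\lambda2\sum_{k=1}^K\big(a_k^2+\|w_k\|_2^2\big)
\]
over networks \eqref{eq:net} solves the least-squares problem with penalty $\lambda\RTV$. It is therefore of the form $\hat f_{C'}$, with $C'$ its own seminorm. So the following theorem covers every rule for choosing $\lambda$.

\begin{theorem}\label{thm:wd}
Suppose that $p$ is also bounded below by a positive constant on $\B$. There is a constant $c_\star>0$ such that, for all large $N$ and every design in $\mathcal E_N$,
\[
\sup_{f\in\F_C}\E\Big[\inf_{C'\ge0}\|\hat f_{C'}-f\|_N^2\Big]\ge(1+c_\star)\,\mathfrak R_N .
\]
The same holds for the random design and the loss $\|\cdot\|_P^2$ if $C'$ is confined to a fixed bounded interval.
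\end{theorem}

The proof is in Appendix~\ref{app:wd}. An asymptotically minimax estimator must nearly coincide with the posterior mean under a least favorable prior. The least-squares fit has only $O(m)$ neurons. It can match the posterior mean only if the true function has neurons at almost the same places. But the fitted neurons sit at extrema of a rough random field driven by the noise, and the true neurons are independent of the noise.

\begin{remark}
The first step of the proof shows that the risk of $\hat f_C$ is $O(\mathfrak R_N)$. The loss in Theorem~\ref{thm:wd} is therefore a constant factor and no more. Our argument gives no numerical value for $c_\star$.
\end{remark}

\section{Conclusion}
We found the first-order asymptotics of the minimax risk over $\RBV$ balls, and showed that the constant is an integral over the Radon domain. Shallow ReLU networks attain it, while global minimizers of the weight decay objective do not. It remains open to evaluate $\kappa_d$, to measure the loss of weight decay, and to find a practical training method that removes this loss.

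\appendices
\section{Comparison of Gaussian Experiments}\label{app:tools}

\begin{lemma}\label{lem:comp}
Let $\mu$ be a prior and $0<\eta<1$.
\begin{enumerate}
\item[(a)] If $q,q',q''$ are forms with $|q-q'|\le q''+c_0$ on $2U$, then
\[
e(\mu;q)\le\frac{e(\sqrt{1-\eta}\,\mu;q')}{1-\eta}+\frac{4\Gamma(q'')+c_0}\eta .
\]
Consequently $|\sqrt{R(q)}-\sqrt{R(q')}|\le\sqrt{4\Gamma(q'')+c_0}$.
\item[(b)] If $L$ is a function of $\mu$ with Shannon entropy $H(L)$, then
\[
e(\mu;q)\le\frac{e(\sqrt{1-\eta}\,\mu;q\mid L)}{1-\eta}+\frac{2H(L)}\eta ,
\]
where $e(\,\cdot\mid L)$ is the Bayes risk when $L$ is also observed.
\end{enumerate}
\end{lemma}
\begin{proof}
The I-MMSE formula \cite{GSV} states that $\frac d{dt}I(\mu;tq)=e(\mu;tq)/(2t)$, and the right side is nonincreasing in $t$. Hence
\begin{equation}\label{eq:incr}
e(\mu;q)\le\frac2\eta\big[I(\mu;q)-I(\mu;(1-\eta)q)\big]\le\frac{e(\sqrt{1-\eta}\,\mu;q)}{1-\eta}.
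\end{equation}
A sum of forms corresponds to observations with independent noises, so $I$ is subadditive in the form. Apply the I-MMSE formula to each of two observations conditionally on the other. This gives
\[
\frac d{ds}I\big(\mu;(1-s)q+sq'\big)=\tfrac14\E\big[q'(\mu-\mu')-q(\mu-\mu')\big],
\]
where $\mu'$ is a conditionally independent draw from the posterior. Thus $q\le q'+c_0$ on $2U$ implies $I(\mu;q)\le I(\mu;q')+c_0/4$. Under the hypothesis of (a), it follows that $|I(\mu;aq)-I(\mu;aq')|\le\Gamma(q'')+c_0/4$ for $0\le a\le1$. Now use \eqref{eq:incr} for $q$ and for $q'$. Optimizing over $\eta$ gives the bound on $R$. For (b), combine \eqref{eq:incr} with $I(\mu;q\mid L)\le I(\mu;q)\le I(\mu;q\mid L)+H(L)$.
\end{proof}

The same formula gives $R\le2\Gamma$. Together with scaling of priors, it gives $aR(q)\le R(aq)\le R(q)$ for $0\le a\le1$. Next let $\mathcal N(\gamma)$ be the covering number of $\{f_\mu:\mu\in U(A)\}$ in $L^2(Q)$ at radius $\gamma$. Revealing the ball that contains $f_\mu$ shows that $\Gamma(q_Q)\le\log\mathcal N(\gamma)+\gamma^2/2$.

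\begin{lemma}\label{lem:ent}
Let $A$ and the support of $Q$ lie in fixed bounded sets.
\begin{enumerate}
\item[(a)] We have $\log\mathcal N(\gamma)\lesssim(\|Q\|/\gamma^2)^{d/(d+3)}$ and $\Gamma(q_Q)\lesssim\|Q\|^\beta$.
\item[(b)] Let $t\ge1$ and $V\le1$. Suppose $Q$ has density $O(t)$ and $A$ is covered by $O(Vt^\beta)$ balls of radius $t^{-1/(2d+3)}$. Then, for some $M\asymp V^{\theta/2}t^\beta$, we have $\log\mathcal N(\sqrt M)\lesssim M$ and $\Gamma(q_Q)\lesssim M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $H_z=\{\ell_z>0\}$ and let $\|Q\|\lesssim D$. Suppose that for each $k\ge0$ there is a set $A_k\subset A$ of size $M_k$ in which every $z\in A$ has a neighbor $z'$ with
\[
|z-z'|\lesssim2^{-k},\qquad Q(H_z\triangle H_{z'})\lesssim D2^{-k}.
\]
Suppose also that $M_k\le M2^{(k-j)/2}$ for $k\le j$ and $M_k\le M2^{d(k-j)}$ for $k>j$. We claim that
\begin{equation}\label{eq:chain}
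\log\mathcal N\big(c\sqrt{D/M}\,2^{-3j/2}\big)\lesssim M .
\end{equation}
Let $J=j+\lceil\log_2M\rceil$. Let $z_J\in A_J$ be the neighbor of $z$, and $z_{k-1}\in A_{k-1}$ that of $z_k$. With $\chi_0=1_{H_{z_0}}$ and $\chi_k=1_{H_{z_k}}-1_{H_{z_{k-1}}}$,
\[
\rho(\ell_z)=\sum_{k=0}^J\ell_z\chi_k+\ell_z(1_{H_z}-1_{H_{z_J}}).
\]
The last term has norm $O(\sqrt D2^{-3J/2})$. We have $|z-z_k|\lesssim2^{-k}$, and $|\ell_{z_k}|\lesssim2^{-k}$ where $\chi_k\ne0$. So the $k$th term is a bounded combination of $\ell_{z_k}\chi_k$, $2^{-k}\chi_k$ and $2^{-k}x_i\chi_k$, $1\le i\le d$. These functions depend only on $z_k$ and have norm $O(\sqrt D2^{-3k/2})$.

By Maurey's lemma \cite{pisier}, the symmetric convex hull of $M'$ vectors of norm at most $a$ is covered by $\binom{2M'+n}n$ balls of radius $a/\sqrt n$. At level $k$ take $n=\lceil M2^{4(j-k)}\rceil$ if $k\le j$, and $n=\lceil M2^{j-k}\rceil$ otherwise. The radius is then $O(\sqrt{D/M}\,2^{-3j/2}2^{-|k-j|/2})$, and the logarithm of the number of balls is $O(M(1+|k-j|)2^{-|k-j|/2})$. Summing over $k$ proves \eqref{eq:chain}.

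For (a), split $Z$ into $2d$ pieces, each bi-Lipschitz to a bounded set of flat parameters with some $\pm x_i$ in the role of $s$. For flat parameters the sets $H_z$ have VC dimension at most $d$. Also, $|z-z'|$ is at most a constant times the volume of $H_z\triangle H_{z'}$ in a large ball. Haussler's theorem \cite{haussler} says that a class of VC dimension $d$ has $\gamma$-nets of size $O(\gamma^{-d})$ in $L^1$ of any probability measure. Apply it to the average of $Q/\|Q\|$ and the uniform law on that ball. This gives $M_k\lesssim2^{kd}$ with $D=\|Q\|$. Now use \eqref{eq:chain} with $M\asymp2^{jd}$.

For (b), take $D=t$, $2^j\asymp(t/V)^{1/(2d+3)}$ and Euclidean nets. Then $M_k\lesssim V2^{kd}$ for $k\ge j$. For $k\le j$ we have $M_k\lesssim\min\{2^{kd},V2^{jd}\}\le\sqrt V2^{(j+k)d/2}$. So \eqref{eq:chain} applies with $M\asymp\sqrt V2^{jd}\asymp V^{\theta/2}t^\beta$, for which $t2^{-3j}/M\asymp M$.
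\end{proof}

We can therefore discard thin sets of neurons. Let $q=q_Q$, where $Q$ has a bounded density, and let $E\subset A$ satisfy the covering condition in (b). With $\eta=V^{\theta/2}$,
\begin{equation}\label{eq:trim}
\big|q-q|_{A\setminus E}\big|\le q'':=\eta\,q|_{A\setminus E}+2\eta^{-1}q|_E,\qquad \Gamma(tq'')\lesssim V^{\theta\beta/2}t^\beta .
\end{equation}
We can also discard smooth kernels.

\begin{lemma}\label{lem:smooth}
There are an integer $r$ and a form $q_*$, with $\Gamma(tq_*)\lesssim t^{\beta/2}$ for $t\ge1$, such that $|\iint G\,d\mu\,d\mu|\lesssim\|G\|_{C^{2r}}\,q_*(\mu)$ for every smooth kernel $G$ on a fixed open ball containing the closure of $A\times A$.
\end{lemma}
\begin{proof}
Cut off $G$ and expand it in a Fourier series on a large torus. Its coefficients are $O(\|G\|_{C^{2r}}(1+|k|)^{-r}(1+|k'|)^{-r})$. By Cauchy--Schwarz we may take $q_*(\mu)=\sum_k(1+|k|)^{-r}|\hat\mu(k)|^2$ with $r>d+1$. The capacity bound for Gaussian channels gives $\Gamma(tq_*)\le\sum_k\log(1+t(1+|k|)^{-r})\lesssim t^{(d+1)/r}$. Take $r\ge2(d+1)/\beta$.
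\end{proof}

Let $\Lambda^+(q)$ and $\Lambda^-(q)$ be the upper and lower limits of $(t^{-\beta}R(tq))^{1/\theta}$ as $t\to\infty$. They are finite for the forms $q_Q$, and $\Lambda^\pm(aq)=a^{d/3}\Lambda^\pm(q)$. By Lemma~\ref{lem:comp}(a),
\begin{equation}\label{eq:pert}
|q-q'|\le q''\quad\Longrightarrow\quad\big|\Lambda^\pm(q)^{\theta/2}-\Lambda^\pm(q')^{\theta/2}\big|^2\le4\limsup_{t\to\infty}t^{-\beta}\Gamma(tq'').
\end{equation}
In particular, smooth kernels do not affect $\Lambda^\pm$.

\begin{lemma}\label{lem:add}
Let $q_1,\dots,q_J$ be restrictions of a form $q_Q$ to disjoint sets, and let $q=\sum_iq_i$. Then $R(q)\ge\sum_iR(c_i^2q_i)$ whenever $c_i\ge0$ and $\sum_ic_i\le1$. Moreover,
\[
\sum_i\Lambda^-(q_i)\le\Lambda^-(q)\le\Lambda^+(q)\le\sum_i\Lambda^+(q_i).
\]
\end{lemma}
\begin{proof}
Independent priors on the pieces give the first claim. For the upper bound, let $L=(c_i)$ list the masses of $|\mu|$ on the pieces, rounded up to multiples of $1/n$. Then $H(L)\le J\log(n+1)$ and $\sum_ic_i\le1+J/n$. Given $L$, the Bayes risk for $tq$ is at most $\sum_iR(c_i^2tq_i)$. Apply Lemma~\ref{lem:comp}(b), and let $t\to\infty$, $\eta\to0$ and $n\to\infty$. Both asymptotic bounds now follow from H\"older's identity $\max_{\sum c_i=1}\sum_ic_i^{1-\theta}\Lambda_i^\theta=(\sum_i\Lambda_i)^\theta$.
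\end{proof}

\section{Proof of Theorem~\ref{thm:kappa}}\label{app:kappa}
\subsection{Existence of the Limit}
First let $\nu$ be smooth. For $|a|,|a'|\le S$ and $M=S-(a+a')/2$,
\begin{equation}\label{eq:cubic}
\int_{-S}^S\rho(s-a)\rho(s-a')\,ds=\frac{|a-a'|^3}{12}+\frac{M^3}3-\frac{M(a-a')^2}4 .
\end{equation}
So the kernel of $q=q_\nu$ is a polynomial plus $k_\nu(z-z')$, where
\[
k_\nu(u,b)=\frac1{12}\int|u^\T v+b|^3\,\nu(v)\,dv .
\]
The function $k_\nu$ is $C^2$ and homogeneous of degree three. It is smooth away from the origin. Indeed, where $u\ne0$ we may take $u^\T v+b$ as a variable of integration, and near $(0,b)$ with $b\ne0$ it is a polynomial.

Put $\varphi(t)=t^{-\beta}R(tq)$, which is bounded. Fix $n\in\{2,3\}$ and let $\tau=t^{-a}$ for a small constant $a>0$. Divide the cube into $n^d$ equal cubes, and shrink each about its center by the factor $1-\tau$. Call the results $A_i$. We make three comparisons.
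\begin{enumerate}
\item The complement of $\bigcup_iA_i$ is removed by \eqref{eq:trim} with $V=\tau$.
\item The form $q|_{\cup A_i}$ differs from $\sum_iq|_{A_i}$ by a kernel that has a smooth extension of $C^{2r}$ norm $O(\tau^{-2r})$.
\item After translation and dilation, $q|_{A_i}$ differs from $((1-\tau)/n)^3q$ by a polynomial kernel with bounded coefficients.
\end{enumerate}
By Lemmas~\ref{lem:comp} and~\ref{lem:smooth}, each comparison changes $\sqrt{R(t\,\cdot)}$ by $O(t^{\beta/2-a'})$ for some $0<a'\le a$. Lemma~\ref{lem:add} with $c_i=n^{-d}$ now gives
\[
R(tq)\ge n^dR(tn^{-2d-3}q)-O(t^{\beta-a'}),\qquad\text{that is,}\qquad\varphi(t)\ge\varphi(tn^{-2d-3})-O(t^{-a'}).
\]
The errors are summable under iteration. Hence $\varphi(t_0(2^i3^j)^{2d+3})\ge\varphi(t_0)-O(t_0^{-a'})$ for all integers $i,j\ge0$. Since $\log3/\log2$ is irrational, the ratio of consecutive numbers of the form $2^i3^j$ tends to one. As $R(tq)$ is monotone in $t$, we get $\liminf\varphi\ge\varphi(t_0)-O(t_0^{-a'})$. Letting $t_0\to\infty$ shows that $\varphi$ converges.

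Define $q_\nu$ on any bounded Jordan measurable set $A$ by enlarging the range of $s$. Different choices of the range differ by polynomial kernels. We claim that
\begin{equation}\label{eq:volume}
\Lambda^\pm(q_\nu|_A)=\kappa(\nu)\,|A| .
\end{equation}
For cubes this follows from homogeneity. For finite unions of disjoint closed cubes it follows from Lemma~\ref{lem:add}, since the cross terms are smooth. The general case follows by inner approximation and \eqref{eq:trim}.

\subsection{Properties (a)--(c)}
The kernel $k$ associated with $\nu(M\cdot+v_0)$ is $|\det M|^{-1}k_\nu(M^{-\T}u,\,b-u^\T M^{-1}v_0)$. The change of parameters multiplies volumes by $|\det M|^{-1}$. So \eqref{eq:volume} gives (a) for smooth $\nu$.

For general $\nu,\nu'$ we have $|q_\nu-q_{\nu'}|\le q_{|\nu-\nu'|}$. By \eqref{eq:pert} and Lemma~\ref{lem:ent}(a), the bound in (b) holds for both $\Lambda^+$ and $\Lambda^-$. Approximating in $L^1$ by smooth functions gives the existence of the limit, (a) and (b) in general.

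For (c), the measures $g\,dz$ with $\|g\|_{L^2([0,1]^d)}\le1$ are weak limits of elements of $U$, and their images form an ellipsoid. If $g$ is orthogonal to affine functions, Plancherel's theorem in $s$ gives
\[
q_\nu(g\,dz)=(2\pi)^{-d}\int a(\xi)|\hat g(\xi)|^2d\xi,\qquad a(\xi',\xi_d)=(2\pi)^{d-1}\nu(\xi'/\xi_d)\,|\xi_d|^{-d-3}.
\]
The sets $E_\lambda=\{a>\lambda\}$ are dilates of one bounded set, and $(2\pi)^{-d}|E_\lambda|=W\lambda^{-d/(d+3)}$. The operator on $L^2([0,1]^d)$ with quadratic form $(2\pi)^{-d}\int_{E_\lambda}|\hat g|^2$ has spectrum in $[0,1]$. Its trace is $(2\pi)^{-d}|E_\lambda|$, and the trace of its square is asymptotically the same as $\lambda\to0$. So asymptotically that many of its eigenvalues exceed any fixed level in $(0,1)$, as in \cite{landau}. The $i$th semi-axis of our ellipsoid is therefore at least $(1-o(1))(i/W)^{-\alpha}$, where $\alpha=(d+3)/(2d)$.

Pinsker's theorem \cite{pinsker} states that the minimax risk over an ellipsoid with semi-axes asymptotic to $(i/W)^{-\alpha}$, at noise variance $1/t$, is asymptotic to
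\[
(2\alpha+1)^{\frac1{2\alpha+1}}\Big(\frac{\alpha W}{(\alpha+1)t}\Big)^{\frac{2\alpha}{2\alpha+1}} .
\]
By the minimax theorem and approximation of priors, $R(tq_\nu)/t$ is asymptotically at least this large. This is (c). \qed

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}
Put $\delta^2=m/N$, $\mathcal H=\{f\in\F_1:\|f\|_P\le\delta\}$ and $X=\sup_{\mathcal H}|\|f\|_N^2-\|f\|_P^2|$. By homogeneity it suffices to show that $X=o(\delta^2)$ with the stated probability.

Since $P$ has a density, the affine parts of the functions in $\mathcal H$ are uniformly bounded. These functions are thus uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, $b_N=\sup_{\mathcal H}\sup_{\operatorname{supp}P}|f|\to0$. Symmetrization, contraction, Dudley's integral and Lemma~\ref{lem:ent}(a) give
\[
\E X\lesssim b_NN^{-1/2}\,\E(\delta^2+X)^{\frac3{2d+6}}\le b_N\delta^2\big(1+\E X/\delta^2\big)^{\frac3{2d+6}} .
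\]
Hence $\E X=o(\delta^2)$. The functions $f^2$ are bounded and have variance $O(\delta^2)$. By Talagrand's inequality \cite{bousquet}, $X\le2\E X+O(\delta\sqrt{x/N}+x/N)$ with probability at least $1-e^{-x}$. Take $x=\sqrt m$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first solve the problem in white noise.

\begin{proposition}\label{prop:weyl}
On $Z$ we have $\Lambda^\pm(q_P)=\Lambda(p)$.
\end{proposition}
\begin{proof}
First let $p\ge0$ be any smooth function supported in $2\B$, and put $q=q_{p\,dx}$. The kernel $\int\rho(\ell_z)\rho(\ell_{z'})p$ is smooth near every pair of distinct hyperplanes. To see this, use a partition of unity in $x$. At each point, those of $\ell_z,\ell_{z'}$ that vanish have independent gradients, so they can be used as local coordinates.

Take $O(\gamma^{-d})$ disjoint compact Jordan measurable sets $A_i$ in the interior of $Z$, of diameter at most $\gamma$, that cover all but volume $\gamma$. The cross terms between them are smooth. By \eqref{eq:trim}, \eqref{eq:pert} and Lemma~\ref{lem:add}, as $\gamma\to0$,
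\begin{equation}\label{eq:sum}
\sum_i\Lambda^-(q|_{A_i})-o(1)\le\Lambda^-(q)\le\Lambda^+(q)\le\sum_i\Lambda^+(q|_{A_i})+o(1).
\end{equation}

Fix $z_i=(w_i,b_i)\in A_i$. Use the coordinates $s=\ell_{z_i}(x)$ and $v$, the projection of $x$ on $w_i^\perp$. The neuron $(w,b)\in A_i$ is $w^\T w_i=1-O(\gamma)$ times a flat neuron with parameter of size $O(\gamma)$. The change of parameters has Jacobian $1+O(\gamma)$. By monotonicity, dropping the factor $w^\T w_i$ changes $\Lambda^\pm$ by a factor $1+O(\gamma)$.

Now replace $p(v,s)$ by $p_{z_i}(v)$. Outside a slab $|s|\lesssim\gamma$ the neurons are zero or affine, so that region contributes polynomial kernels. Inside the slab the densities differ by $O(\gamma)$. After dilating $s$ and the parameters by $1/\gamma$, the difference is dominated by a form $q_Q$ with $\|Q\|\lesssim\gamma^4$. By \eqref{eq:pert} and Lemma~\ref{lem:ent}(a), this changes $(\Lambda^\pm)^{\theta/2}$ by $O(\gamma^{2\beta})=o(\gamma^{d\theta/2})$. So \eqref{eq:volume} gives, uniformly in $i$,
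\[
\Lambda^\pm(q|_{A_i})=\kappa(p_{z_i})|A_i|+o(\gamma^d).
\]
The function $z\mapsto\kappa(p_z)$ is continuous by Theorem~\ref{thm:kappa}(b). The sums in \eqref{eq:sum} therefore tend to \eqref{eq:Lambda}.

For a bounded density, take uniformly bounded mollifications $p^{(j)}\to p$ in $L^1$. The values $\Lambda^\pm$ converge by \eqref{eq:pert} and Lemma~\ref{lem:ent}(a). By Fubini's theorem, $\int_Z\|p^{(j)}_z-p_z\|_{L^1}dz\to0$. So $\Lambda(p^{(j)})\to\Lambda(p)$ by Theorem~\ref{thm:kappa}(b) and bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By scaling, let $C=1$. Put
\[
t=N/\sigma^2,\qquad R_*=\Lambda(p)^\theta t^\beta=t\,\mathfrak R_N\asymp m,\qquad q_N(\mu)=t\|f_\mu\|_N^2 .
\]
For designs in $\mathcal E_N$, \eqref{eq:norms} gives
\begin{equation}\label{eq:qN}
|q_N-tq_P|\le\zeta_Ntq_P+o(m)\quad\text{on }2U,
\end{equation}
and $\Gamma(\zeta_Ntq_P)=o(m)$. By Lemma~\ref{lem:comp}(a) and Proposition~\ref{prop:weyl}, $R(q_N)=(1+o(1))R_*$ uniformly on $\mathcal E_N$.

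\emph{Lower bounds.} Take a nearly optimal prior for $tq_P$, and apply Lemma~\ref{lem:comp}(a) with $\eta\to0$ slowly. We obtain priors $\mu_N$, not depending on the design, with
\begin{equation}\label{eq:lf}
e(\mu_N;q_N)\ge(1-o(1))R_*\quad\text{uniformly on }\mathcal E_N .
\end{equation}
This proves the fixed-design lower bound. For the random design, project the estimator in $L^2(P)$ onto the compact convex set $\mathcal G=\{f_\mu:\|\mu\|\le1\}$. This does not increase its loss at any $f\in\mathcal G$. On $\mathcal E_N$ the two losses can then be compared by \eqref{eq:norms}, and \eqref{eq:lf} applies.

\emph{Upper bounds.} Write $f=g+{}$affine with $g\in\mathcal G$. Let $\Pi$ project $\R^N$ onto the orthogonal complement of the sampled affine functions, and put $q_N^\perp(\mu)=t\|\Pi f_\mu\|_N^2$. The form $q_N-q_N^\perp$ has rank at most $d+1$ and is $O(N)$ on $U$. So $\Gamma(q_N-q_N^\perp)=O(\log N)$, and $R(q_N^\perp)=(1+o(1))R_*$ on $\mathcal E_N$.

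For a Gaussian mean in a compact set, the minimax risk equals the largest Bayes risk and is attained by a posterior mean \cite[Chapter 4]{johnstone}. The Bayes risk is weakly continuous in the prior, so finitely supported priors give the same supremum. Let $\hat g\in\mathcal G$ be this posterior mean, computed from $\Pi y$. Let $\hat f$ be $\hat g$ plus the affine least-squares fit to $y-\hat g$. Then
\[
t\,\E\|\hat f-f\|_N^2\le R(q_N^\perp)+d+1 .
\]
This is the fixed-design upper bound, and on $\mathcal E_N$ it transfers to $\|\cdot\|_P$ by \eqref{eq:norms}.

Off $\mathcal E_N$, the conditional risk is $O(N/\xi)$, where $\xi$ is the least eigenvalue of $\sum_n(x_n,1)(x_n,1)^\T$. Up to sign, the determinant of $d+1$ of the vectors $(x_n,1)$ is a product of $d$ successive distances to affine hulls. Since $p$ is bounded, it is at most $a$ in absolute value with probability $O(a^{1/d})$. Also $\xi$ is at least a constant times its square. Using $6d$ disjoint groups of points gives $\Pr(\xi\le a)\lesssim a^3$, so $\E\xi^{-2}\lesssim1$. The designs outside $\mathcal E_N$ therefore contribute $O(Ne^{-\sqrt m/2})$.

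Finally, every element of $\mathcal G$ is within $O(K^{-(d+3)/(2d)})$, uniformly on $\B$, of a sum of $K$ neurons with unit directions and coefficients of $\ell^1$ norm at most one \cite[Theorem 3]{siegel}. If $K/m\to\infty$, replacing $\hat g$ by this sum changes $\hat f$ by $o(\sqrt{\mathfrak R_N})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:wd}}\label{app:wd}
Keep the notation of Appendix~\ref{app:main}, with $C=1$. Write $\ip fg=\sigma^{-2}\sum_nf(x_n)g(x_n)$, $|f|^2=\ip ff$ and $h=m^{-1/d}$, so that $N=m^2h^{-3}$. Draw $f=f_\mu$ from the prior $\mu=(1-m^{-1/2})^{1/2}\mu_N$. Suppose that, along a sequence of designs in $\mathcal E_N$ with $N\to\infty$,
\begin{equation}\label{eq:contra}
\E\inf_{C'\ge0}|\hat f_{C'}-f|^2\le(1+o(1))R_* .
\end{equation}
We derive a contradiction. This proves the first claim of the theorem. The second then follows from \eqref{eq:norms}, since the prior does not depend on the design.

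\subsection{Reduction to a Fixed Radius}
Put $G_D=\sup_{g\in\F_D}(2\ip\varepsilon g-|g|^2)$, which is nonnegative and concave in $D$. By Dudley's integral and Lemma~\ref{lem:ent}(a), $\E G_D\lesssim D^{2\beta}m+1$. In particular $\E|\hat f_1-f|^2\le\E G_2\lesssim m$. For $g\in\F_D$ and $a>0$ we have $2|\ip\varepsilon g|\le a|g|^2+G_{aD}/a$. Taking $a=\gamma^{-1/2}$ shows that, for random $g$ and $0<\gamma\le1$,
\begin{equation}\label{eq:width}
\RTV(g)\lesssim1,\quad\E|g|^2\lesssim\gamma m\quad\Longrightarrow\quad\E|\ip\varepsilon g|\lesssim\gamma^{\theta/2}m .
\end{equation}
For any prior, the posterior mean $\bar f$ satisfies $\E\ip{y-\bar f}{\bar f-f}=0$, and hence
\begin{equation}\label{eq:bayes}
\E\ip\varepsilon{\bar f-f}=\E|\bar f-f|^2 .
\end{equation}
So $\E G_{2D}\ge R(D^2q_N)=(1+o(1))D^{2\beta}R_*$. The gradient of $G_D$ in $\varepsilon$ is twice the maximizer $g$, and $|g|^2\le G_D$. Thus $\sqrt{G_D}$ is $1$-Lipschitz. By Gaussian concentration, for each fixed $D>0$ we have $G_D\asymp D^{2\beta}m$ with probability tending to one, with constants independent of $D$.

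For $\hat f=\hat f_{C'}$ put $r=y-\hat f$ and $\lambda=\max_{z\in Z}|\ip r{\rho(\ell_z)}|$. Optimality means that $r$ is orthogonal to affine functions and $\ip r{\hat f}=\lambda C'$. It follows that
\[
G_D\le2D\lambda+|\hat f-f|^2,\qquad 2(C'-1)\lambda\le2\ip r{\hat f-f}\le G_{C'+1}.
\]
Fix $c_*$ with $\E G_2\le c_*m/2$. Take $D$ large in the first inequality. In the second, use $G_{C'+1}\le(C'+1)G_{C_2}/C_2$ for $C'\ge C_2$, with $C_2$ large. Since $2\beta<1$, we get constants $c_1,C_2>0$ such that, with probability tending to one, for all $C'$,
\begin{equation}\label{eq:range}
|\hat f_{C'}-f|^2\le c_*m\quad\Longrightarrow\quad\lambda\ge c_1m\ \text{ and }\ C'\le C_2 .
\end{equation}

Optimality also gives $|\hat f_{C''}-\hat f_{C'}|^2\le\lambda(C''-C')$ for $C''>C'$. Moreover $\lambda\lesssim\sqrt N|y|$ and $\E|y|^2\lesssim N$. So a grid of step $1/N$ approximates the fits with $C'\le C_2$ to within $o(\sqrt m)$, with probability tending to one. Let $L=L(f)$ minimize $\E[|\hat f_{C'}-f|^2\mid f]$ over this grid, which contains $1$. Each $|\hat f_{C'}-f|$ is $1$-Lipschitz in $\varepsilon$. Gaussian concentration, a union bound over the grid, \eqref{eq:range} and \eqref{eq:contra} give
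\[
\E|\hat f_L-f|^2\le(1+o(1))R_* .
\]
On the other hand $H(L)=O(\log N)$. By \eqref{eq:lf} and Lemma~\ref{lem:comp}(b) with $\eta=m^{-1/2}$, the Bayes risk given $L$ is at least $(1-o(1))R_*$ on average. It is at most $(1+o(1))R_*$ for every value of $L$. Conditioning on a suitable value, we obtain a new prior $\mu$ and a deterministic $C'\le C_2$ such that $\hat f=\hat f_{C'}$ and $\bar f=\E[f\mid y]$ satisfy
\begin{equation}\label{eq:H}
\E|\bar f-f|^2=(1+o(1))R_*,\qquad\E|\hat f-\bar f|^2=o(m),\qquad\Pr(\lambda\ge c_1m)\to1 .
\end{equation}
We still have $\E[|\hat f-f|^2\mid f]\le c_*m/2$. By \eqref{eq:width} and \eqref{eq:bayes},
\begin{equation}\label{eq:df}
\E\ip\varepsilon{\hat f-f}=(1+o(1))R_* .
\end{equation}

\subsection{The Fitted and the True Neurons}
\emph{The fit has few neurons.} The vector of fitted values is the projection of $y$ onto a closed convex set. If it lies in the relative interior of a face, the projection reproduces small shifts of $y$ parallel to that face. Its Jacobian is positive semidefinite, so its divergence is at least the dimension of the face. By Stein's identity, the expected divergence is \eqref{eq:df}. By Carath\'eodory's theorem we may therefore choose $\hat f=f_{\hat\mu}+{}$affine, with $\|\hat\mu\|\le C'$ and $O(m)$ atoms in expectation. We call these atoms \emph{knots}. At each knot, optimality gives $\ip r{\rho(\ell_z)}=\lambda\operatorname{sgn}\hat\mu(\{z\})$.

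Partition $Z$ into $O(m)$ cells of diameter $O(h)$, so that every ball of radius $h$ meets $O(1)$ cells.

\emph{The knots are spread out.} We claim that for some $a>0$ and all large $N$, with probability at least $a$, at least $am$ cells contain a knot with $|b|\le1-a$ and mass at least $a/m$.

Let $\mathcal A$ be the event that there are fewer such cells and at most $m/\sqrt a$ knots. On $\mathcal A$, all but mass $\sqrt a$ of $\hat\mu$ lies in the union of $\{|b|>1-a\}$ and at most $am$ cells. These cells can be chosen in $\exp(O(am\log(1/a)))$ ways. By Lemma~\ref{lem:ent} and \eqref{eq:norms}, the possible $f_{\hat\mu}$ have a $\sqrt{\gamma_am}$-net in $\F_{C'}$, for the norm $|\cdot|$, of size at most $e^{\gamma_am}$. Here $\gamma_a\to0$ as $a\to0$.

Let $g$ be the nearest point of the net. Apply \eqref{eq:width} to $1_{\mathcal A}(f_{\hat\mu}-g)$. The rest of $\hat f-f$ lies in one of $e^{\gamma_am}$ subspaces of dimension at most $d+2$, which do not depend on $\varepsilon$. It contributes $O(\sqrt{\gamma_a}\,m)$ by the Gaussian maximal inequality. Hence $\E[1_{\mathcal A}\ip\varepsilon{\hat f-f}]\lesssim\gamma_a^{\theta/2}m$. By concentration and \eqref{eq:width}, the complement of $\mathcal A$ contributes $O((\Pr(\mathcal A^c)+o(1))^{\theta/2}m)$. So \eqref{eq:df} forces $\Pr(\mathcal A^c)\gtrsim1$, with one constant for all small $a$. Having more than $m/\sqrt a$ knots has probability $O(\sqrt a)$, and the claim follows.

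\emph{The true measure does not concentrate.} For an integer $j$, let $E_j$ be the union of the cells on which $|\mu|$ has mass greater than $j/m$. We claim that
\begin{equation}\label{eq:ui}
\lim_{j\to\infty}\limsup_{N\to\infty}\E|\mu|(E_j)=0 .
\end{equation}
Let $c_j$ be $|\mu|(Z\setminus E_j)$ rounded up to a multiple of $1/j$. There are at most $m/j$ cells in $E_j$, so the pair $(E_j,c_j)$ has entropy $O(m\log j/j)$ for large $N$. Reveal it by Lemma~\ref{lem:comp}(b). Then remove $E_j$ by Lemma~\ref{lem:comp}(a), using \eqref{eq:qN} and \eqref{eq:trim} with $V=1/j$. With \eqref{eq:H} and Proposition~\ref{prop:weyl}, this gives
\[
1\le(1-\eta)^{-2}\,\E c_j^{2\beta}+O\big(\eta^{-1}j^{-\theta\beta/2}\big)+o(1),\qquad 0<\eta\le\tfrac12 .
\]
Since $c_j\le\min\{1,\,1-|\mu|(E_j)+1/j\}$, \eqref{eq:ui} follows.

\subsection{Local Coordinates}
Near a parameter with $|b|\le1-a$, use the coordinates $(v,s)$ from the proof of Proposition~\ref{prop:weyl}. The cylinder $\{|v|\le a/2,\ |s|\le a/2\}$ lies in $\B$. Finitely many cubes $\{\|z\|_\infty\le a/(8d)\}$ of flat parameters cover all the hyperplanes concerned. Passing to a subsequence, we can fix one cube and one sign with the following property. With probability $\gtrsim1$, at least a constant times $m$ cubes of the grid $h\mathbb Z^d$ inside it contain a knot of that sign and of mass at least $a/m$. By symmetry, let the sign be positive. Constants may now depend on $a$.

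Rescale the flat parameters by $1/h$, and put
\[
T\omega=\frac1m\int\rho(\ell_{hz})\,d\omega(z),\qquad\Psi(z)=\ip r{T\delta_z},\qquad J(z)=\sqrt{1+h^2|u|^2}.
\]
Transport $\mu$ and $\hat\mu$ to these parameters and multiply them by $m/J$. They now have mass $O(m)$. Up to functions that are affine in $s$, we have $f=T\mu$ and $\hat f=T\hat\mu$. Moreover,
\begin{equation}\label{eq:kkt}
|\Psi|\le\frac\lambda mJ\ \text{ everywhere},\qquad\Psi=\pm\frac\lambda mJ\ \text{ at knots of sign }\pm .
\end{equation}

Group the unit cubes of our rescaled cube into boxes $B$ of side $M$. Call $B$ \emph{good} if at least $a'M^d$ of its unit cubes contain a positive knot of mass at least $a/2$. For a small $a'>0$ that does not depend on $M$, the expected number of good boxes is $\gtrsim m/M^d$. In each good box choose one such knot $\hat z_B$, as a function of $y$.

Let $\pi$ be a polynomial of degree at most $d+3$. The Remez inequality \cite{BG} bounds $\sup_B|\pi|$ by $(4d/a')^{d+3}$ times the supremum over any subset of relative volume $a'$. By Markov's inequality for polynomials, $\pi$ oscillates by $O(M^{-1}\sup_B|\pi|)$ on a unit cube. We fix $M$ so large that, in every good box,
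\begin{equation}\label{eq:remez}
\sup_B|\pi|\lesssim\max\{|\pi(z)|:z\text{ is a positive knot in }B\}.
\end{equation}

Write $2B$ and $3B$ for concentric dilates. For a measure $\omega$ on $3B$, let $\|\omega\|_{-j}$ be its norm as a functional on $C^j(3B)$. Let $\omega^\circ$ be $\omega$ minus the measure, on a fixed unisolvent subset of $B$, that has the same moments up to degree $d+3$. For $j\le4$ and smooth $F$, Taylor's formula gives
\begin{equation}\label{eq:moments}
\|\omega-\omega^\circ\|\lesssim\|\omega\|_{-j},\qquad\Big|\int F\,d\omega^\circ\Big|\lesssim\|\omega\|_{-j}\sup_{3B}|\nabla^{d+4}F| .
\end{equation}
Let $k=k_\nu$ for a smooth $\nu$ that is at least one on $\{|v|\le1\}$. For $\omega=\sum_B\omega_B^\circ$, \eqref{eq:cubic} and \eqref{eq:norms} give
\begin{equation}\label{eq:gram}
|T\omega|^2\lesssim\iint k(z-z')\,d\omega\,d\omega+o(1)\sum_B\|\omega_B\|^2 .
\end{equation}
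By \eqref{eq:moments} and homogeneity, two distant boxes contribute $O(\|\omega_B\|_{-j}\|\omega_{B'}\|_{-j}\operatorname{dist}(B,B')^{-d-1})$ to the double integral. We draw two consequences.

First, let the $\omega_B$ be random, with $\|\omega_B\|\lesssim1$ and $\|\omega_B\|_{-1}\lesssim\gamma\le1$. Since $k$ is $C^2$, we get $|T\sum_B\pm\omega_B^\circ|^2\lesssim(\gamma^2+o(1))m$ for all choices of signs. As $r=\varepsilon-(\hat f-f)$, \eqref{eq:width} yields
\begin{equation}\label{eq:small}
\E\sum_B\Big|\int\Psi\,d\omega_B^\circ\Big|\lesssim(\gamma^\theta+o(1))\,m .
\end{equation}

Second, let $\Delta_\tau$ be the centered second difference of step $\tau$ in $b$. For points $z_B\in2B$ put
\[
g_{B,l}=\tau_l^{-3/2}\,T(\Delta_{\tau_l}\delta_{z_B})^\circ,\qquad\tau_l=2^{-l}\tau_0,\quad l=1,\dots,S .
\]
If $\tau_0$ is a small constant and $N$ is large, then
\begin{equation}\label{eq:bessel}
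|g_{B,l}|\gtrsim1,\qquad\Big|\sum_{B,l}c_{B,l}\,g_{B,l}\Big|^2\lesssim\sum_{B,l}c_{B,l}^2,
\end{equation}
with constants independent of $S$. To see this, put $\psi_\tau(b)=\rho(\tau-|b|)$. Then $T\Delta_\tau\delta_z=m^{-1}\psi_{\tau h}(\ell_{hz})$. On the slab $|\ell_{hz}|\le\tau h/2$ this is at least $\tau h/(2m)$, while the moment correction is $O(\tau^2h/m)$. The slab has $P$-measure $\gtrsim\tau h$, so \eqref{eq:norms} gives the first bound. For the second, note that
\begin{equation}\label{eq:hats}
\Delta_\tau\Delta_{\tau'}k_\nu(u,b)=\int(\psi_\tau*\psi_{\tau'})(u^\T v+b)\,\nu(v)\,dv\lesssim\tau^2\tau' .
\end{equation}
For nearby boxes, the terms involving a correction are $O(\tau^2\tau'^2)$. The normalized entries of the double integral in \eqref{eq:gram} are therefore $O(2^{-|l-l'|/2}(1+\operatorname{dist}(B,B'))^{-d-1})$, and Schur's test applies.

\subsection{The Knots Avoid the True Neurons}
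Let $O_B$ be the ball of radius $\gamma$ about $\hat z_B$. We claim that
\begin{equation}\label{eq:avoid}
\lim_{\gamma\to0}\limsup_{N\to\infty}\frac1m\,\E\sum_{B\text{ good}}|\mu|(O_B)=0 .
\end{equation}
Given $\mu$, draw $z_B$ from the normalized restriction of $|\mu|$ to $2B$, independently of the noise. If that restriction vanishes, take the center of $B$. Let $\mathcal I$ be the set of good boxes with $z_B\in O_B$. The expectation in \eqref{eq:avoid} equals $\E\sum_{B\in\mathcal I}|\mu|(2B)$. Outside $E_j$, each $2B$ has mass $O(j)$. By \eqref{eq:ui}, it suffices to show that $\limsup_N\E\#\mathcal I/m\to0$ as $\gamma\to0$.

Let $B$ be good. By \eqref{eq:remez} and the Hahn--Banach theorem, there is a measure $\alpha$ on the positive knots in $B$, with $\|\alpha\|\lesssim\tau^2$, that has the same moments up to degree $d+3$ as $\Delta_\tau\delta_{\hat z_B}$. The function $\Psi-\lambda J/m$ is nonpositive and vanishes at these knots. Hence
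\[
\int\Psi\,d(\Delta_\tau\delta_{\hat z_B}-\alpha)\le\frac\lambda m\int J\,d(\Delta_\tau\delta_{\hat z_B}-\alpha)\lesssim\frac\lambda m\,h^{d+4}.
\]
The right side has expectation $O(h)$, because $\E\lambda\lesssim N$. Now decompose
\[
(\Delta_\tau\delta_{z_B})^\circ=(\Delta_\tau\delta_{\hat z_B}-\alpha)+\alpha^\circ+(\Delta_\tau\delta_{z_B}-\Delta_\tau\delta_{\hat z_B})^\circ .
\]
Apply \eqref{eq:small} to $\alpha/\tau^2$ with parameter $1$, and to the last term with parameter $\gamma$. This gives
\begin{equation}\label{eq:onesided}
\E\sum_{B\in\mathcal I}\rho\big(\ip r{g_{B,l}}\big)\lesssim\big(\tau_l^{1/2}+\tau_l^{-3/2}\gamma^\theta+o(1)\big)m .
\end{equation}

Put $X_B=S^{-1}\sum_l\rho(\ip\varepsilon{g_{B,l}})$. The $g_{B,l}$ are independent of the noise. By \eqref{eq:bessel} and the Gaussian Poincar\'e inequality, given $z_B$ the variable $X_B$ has mean $\gtrsim1$ and variance $O(1/S)$. Therefore
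\[
\E\#\mathcal I\lesssim\E\sum_{B\in\mathcal I}X_B+m/\sqrt S .
\]
Also by \eqref{eq:bessel}, $S^{-1}\sum_{B,l}|\ip{\hat f-f}{g_{B,l}}|\lesssim\sqrt{m/S}\,|\hat f-f|$. Since $\varepsilon=r+\hat f-f$, averaging \eqref{eq:onesided} over $l$ gives
\[
\E\#\mathcal I\lesssim\big(S^{-1/2}+\tau_S^{-3/2}\gamma^\theta+o(1)\big)m .
\]
Letting $N\to\infty$, $\gamma\to0$ and $S\to\infty$ proves \eqref{eq:avoid}.

\subsection{Separating the Fit From the Posterior Mean}
Suppose that $O_B$ contains a negative knot $z'$. Then \eqref{eq:kkt} and \eqref{eq:moments} give $\int\Psi\,d(\delta_{\hat z_B}-\delta_{z'})^\circ\ge(2-O(\gamma))\lambda/m$. By \eqref{eq:small} and \eqref{eq:H}, the expected number of such boxes is $O((\gamma^\theta+o(1))m)$. Let $\mathcal J$ be the set of the remaining good boxes. Then $\E\#\mathcal J\gtrsim m$, with one constant for all small $\gamma$.

Take a nonzero smooth $\nu_0\ge0$ supported in $\{|v|\le a/2\}$. For $\tau<\gamma$ put
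\[
\omega_B=\tau^{-3}(\Delta_\tau^2\delta_{\hat z_B})^\circ,\qquad F_B=k_{\nu_0}*\omega_B,\qquad F=\sum_{B\in\mathcal J}F_B .
\]
By \eqref{eq:hats}, the function $\phi=\tau^{-3}\Delta_\tau^2k_{\nu_0}$ satisfies $0\le\phi\lesssim1$ and $\phi(0)\gtrsim1$. By homogeneity, $\phi(z)\lesssim\tau/|z|$. With \eqref{eq:moments} for $j=4$, this gives
\[
F_B(z)=\phi(z-\hat z_B)\,1_{O_B}(z)+O\Big(\frac\tau\gamma\,(1+|z-\hat z_B|)^{-d-1}\Big).
\]
For $B\in\mathcal J$, the measure $\hat\mu$ is nonnegative on $O_B$ and has mass at least $a/2$ at $\hat z_B$. So there are constants $c,c'>0$ with
\[
\int F\,d(\hat\mu-\mu)\ge c\,\#\mathcal J-c'\sum_{B\in\mathcal J}|\mu|(O_B)-c'\frac\tau\gamma\,m .
\]
By \eqref{eq:avoid}, we can fix $\gamma$ and then $\tau$ so that, for all large $N$,
\begin{equation}\label{eq:sep}
\E\int F\,d(\hat\mu-\mu)\gtrsim m .
\end{equation}

Finally put $g=T\sum_{B\in\mathcal J}\omega_B$, which is a function of $y$. Because of the vanishing moments, $g\nu_0$ is supported in the cylinder, hence in $\B$, and is orthogonal to functions that are affine in $s$. By \eqref{eq:cubic},
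\[
\int F\,d(\hat\mu-\mu)=N\int_\B g\,(\hat f-f)\,\nu_0\,dx,\qquad N\int g^2\nu_0\,dx=\sum_{B\in\mathcal J}\int F\,d\omega_B\lesssim\tau^{-3}m .
\]
In the expectation of the first integral we may replace $f$ by $\bar f$. Since $p$ is bounded below, \eqref{eq:norms} and \eqref{eq:H} give $N\,\E\int_\B(\hat f-\bar f)^2dx=o(m)$. By Cauchy--Schwarz, the left side of \eqref{eq:sep} is $o(m)$. This is the desired contradiction. \qed

\end{document}
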